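\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}
\newtheorem{prop}{Proposition}

\title{A Cube-Root Law for Norm-Regularized\\ Long Short-Term Memory Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turkin's Tikhonov regularizer for Long Short-Term Memory (LSTM) networks keeps the recurrent weights small and leaves the biases free. The known contraction conditions do not cover this case, because the forget gates may be arbitrarily close to one. This paper studies what such a constraint does enforce. If a layer of $n$ cells has recurrent norm at most $\eps$ and its input is periodic, then on average only $O(n\eps^3/\eta^3)$ outputs change by $\eta$ or more over a period. This bound is independent of the biases and the input weights, and it is attained. It follows that recognizing any regular language that is not star-free, with polynomially bounded output weights, takes $\Omega(\eps^{-3}/\log^4(1/\eps))$ cells. Conversely, $O(\eps^{-3})$ cells suffice for parity and for counting modulo any fixed integer, and every regular language is recognized for every $\eps>0$ at some finite width. Thus the inability of nonnegative gates to compute parity, known for zero recurrent weights, persists up to recurrent norm $n^{-1/3+o(1)}$ and no further.
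\end{abstract}

\section{Introduction}

A many-to-one recurrent network maps a sequence of inputs to one output. When the inputs are letters and the output is thresholded, the network defines a language. The effect of a regularizer can then be measured by the languages that remain available under it and by the number of cells they require.

For LSTM units \cite{HS,GSC}, Turkin \cite{Turkin} proposed a regularizer that builds on the link between input noise and Tikhonov regularization \cite{Bishop,WM}. It comes from a bound on the output perturbation that involves only the norms of the weight matrices, and it is used under a constraint that keeps the recurrent weights small. The derivation replaces the recurrence by a differential equation and assumes that certain perturbations vary slowly. The resulting bound cannot hold for all biases: one cell with no recurrent weights and forget gate $1-1/\tau$ can amplify a small constant perturbation by a factor of order $\tau$. The question is whether a smaller recurrent norm, with the biases still free, enforces any form of slow variation.

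Earlier results do not answer it. The contraction conditions of \cite{MH,Terzi} require recurrent weights that tend to zero as the forget gate tends to one. When the recurrent weights are exactly zero, the unit is a linear recurrence with nonnegative gates. It was shown in \cite{Sarrof} that stacks of such recurrences model, in finite precision, exactly the star-free regular languages, which excludes parity. The parity result was extended to non-diagonal linear recurrences in \cite{Grazzi}, and its dependence on the arithmetic was examined in \cite{Nowak}. These arguments use the convergence of the activations under a repeated input, which can fail for arbitrarily small recurrent weights. In the other direction, the classical simulations of automata \cite{Minsky,Merrill} use threshold or saturated units, and hence large weights.

In this paper, the threshold between the two situations is found for one LSTM layer. Let $n$ be its width and $\eps$ its recurrent norm. The number of outputs that move quickly under a periodic input is governed by $n\eps^3$ (Proposition~\ref{p:layer}). If the output weights are polynomial in $1/\eps$, the least width that computes parity satisfies
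\[
 \frac{c\,\eps^{-3}}{\log^4(1/\eps)}\le n\le C\eps^{-3}.
\]
The lower bound holds for every regular language that is not star-free (Proposition~\ref{p:lower}), and the upper bound for every modular counter (Proposition~\ref{p:counter}). Without a limit on the width, no positive $\eps$ excludes any regular language (Proposition~\ref{p:all}).

The proofs have classical relatives. The closest are Yorke's lower bound on the periods of Lipschitz flows \cite{Yorke} and the exponentially small remainders of analytic averaging \cite{Neishtadt}. Neither applies directly, since the LSTM map need not be close to the identity and its memory has no uniform bound. The counting of jumps is in the spirit of \cite{JSW}. The constructions use a ring of cells that carries a phase \cite{Zhang}, weights obtained by interpolating prescribed transitions \cite{PGD}, and replication of cells \cite{CGS}.

Section~\ref{s:model} fixes the model. Section~\ref{s:speed} bounds the perturbation of the unit over one period of the input, and Section~\ref{s:lower} derives the lower bound on the width. Section~\ref{s:upper} contains the constructions, and Section~\ref{s:end} discusses what remains open.

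\section{The Output Margin}\label{s:model}

An LSTM layer with $n$ cells and a dense output is described by
\begin{align*}
 net^u(t)&=W_{ux}x(t)+W_{uh}h(t-1)+b_u, \qquad u\in\{i,o,f,ci\},\\
 s(t)&=f(t)\odot s(t-1)+i(t)\odot ci(t),\\
 h(t)&=o(t)\odot\tanh s(t),\qquad y(t)=\sigma(W_{hy}h(t)).
\end{align*}
Here $\sigma$ is the logistic function, $u(t)=\sigma(net^u(t))$ for $u\in\{i,o,f\}$, and $ci(t)=\tanh net^{ci}(t)$. The initial state $(s(0),h(0))\in\mathbb R^n\times[-1,1]^n$ is a parameter, and the arithmetic is exact.

Let $W$ be the $4n\times n$ matrix obtained by stacking the four matrices $W_{uh}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Sections~\ref{s:speed} and~\ref{s:lower} assume only that
\[
 \|W\|\le\eps,\qquad 0<\eps\le 1/2 .
\]
The constructions satisfy the stronger condition $\|W\|_F\le\eps$. For $\eps\le1/4$ they meet both constraints of \cite{Turkin}, since substitution there gives $\rho_h<0.95$ and $\beta\|W_{oh}\|\le17/64$.

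Letters are encoded by fixed vectors, which are arbitrary in the lower bound and one-hot in the constructions. The network \emph{recognizes} a language $L$ if $W_{hy}h\ge1$ after every nonempty word of $L$ and $W_{hy}h\le-1$ after every other nonempty word. Thus $y$ stays a fixed distance from $1/2$.

By Sch\"utzenberger's theorem \cite{Sch}, a regular language is star-free if and only if each element $a$ of its syntactic monoid satisfies $a^k=a^{k+1}$ for some $k$. The powers of an element are eventually periodic. Hence, if $L$ is regular and not star-free, there are words $u,v,w$ and an integer $m\ge2$ such that
\begin{equation}\label{e:uvw}
 t\mapsto 1\{uv^tw\in L\},\quad t\ge0,\quad\text{is $m$-periodic and not constant.}
\end{equation}

\section{The LSTM unit perturbation under a periodic input}\label{s:speed}

The memory is measured on the scale $\chi(r)=\arsinh r$, which is linear near zero and logarithmic at infinity.

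\subsection{The upper bound of the number of jumps of one cell}

While its gates are nearly frozen, a cell cannot undo a jump. This gives the following estimate.

\begin{prop}\label{p:cell}
Let $A_t$ be vectors and $T_t:\mathbb R\to\mathbb R$ nondecreasing maps with
\[
 |T_t(r)-T_{t'}(r)|\le M(1+|r|)\|A_t-A_{t'}\|,
\]
and let $r_{t+1}=T_t(r_t)$. Let $\varphi$ be a nondecreasing function whose range has length $V$ and which satisfies $|\varphi(r)-\varphi(r')|\le|\chi(r)-\chi(r')|$. For $0<\eta\le1$, the number of $t\in\{0,\dots,N-1\}$ with $|\varphi(r_{t+1})-\varphi(r_t)|\ge\eta$ is at most
\[
 \frac{4V}{\eta}\Bigl(1+\frac{200M^2}{\eta^2}\sum_{t<N}(\|A_t\|+\|A_{t+1}\|)\,\|A_{t+1}-A_t\|\Bigr).
\]
\end{prop}

\begin{proof}
Split time into intervals, starting a new one as soon as $A_t$ is farther than $\eta/(10M)$ from its value at the start of the current one. The map $J(A)=\|A\|A$ satisfies
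\[
 \tfrac12\|A-A'\|^2\le\|J(A)-J(A')\|\le(\|A\|+\|A'\|)\|A-A'\|.
\]
The left inequality follows from the identity
\[
 (J(A)-J(A'))\cdot(A-A')=\tfrac12(\|A\|+\|A'\|)\bigl(\|A-A'\|^2+(\|A\|-\|A'\|)^2\bigr).
\]
Therefore $J(A_t)$ moves by at least $\eta^2/(200M^2)$ between consecutive starts, and the bracket in the statement bounds the number of intervals.

Within one interval, $|T_t(r)-T_{t'}(r)|\le\eta(1+|r|)/5$. Suppose that $\varphi(r_{t+1})\ge\varphi(r_t)+\eta$, and choose $b\in(r_t,r_{t+1})$ with $\varphi(b)=\varphi(r_t)+\eta/2$. Then $\chi(r_{t+1})\ge\chi(b)+\eta/2$, so
\[
 T_t(b)-b\ge r_{t+1}-b\ge\int_{\chi(b)}^{\chi(b)+\eta/2}\cosh x\,dx
 \ge\frac{\eta\sqrt{1+b^2}}{2\exp(1/2)}\ge\frac{\eta(1+|b|)}5 .
\]
Hence $T_{t'}(b)\ge b$ for every $t'$ in the interval. By monotonicity, the state remains at least $b$ until the interval ends. The sets $[\varphi(r_t),\varphi(r_t)+\eta/2)$ of the upward jumps in the interval are thus disjoint, so there are at most $2V/\eta$ such jumps. Downward jumps are counted symmetrically.
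\end{proof}

\subsection{The upper bound of the number of jumps of the layer}

Let the input have period $\ell$, and write $\delta g(t)=g(t+\ell)-g(t)$. For nonnegative numbers $g_j(t)$ indexed by cells and times, put
\[
 \langle g\rangle=\limsup_{T\to\infty}\frac1{nT}\sum_{t<T}\sum_{j=1}^n g_j(t).
\]
If $0\le g\le2$, integration over the levels of $g$ and the reverse Fatou lemma give
\begin{equation}\label{e:weak}
 \langle1\{g\ge\eta\}\rangle\le(p/\eta)^3\ \text{ for all }\eta\in(0,1]
 \quad\Longrightarrow\quad \langle g^2\rangle\le Cp^2 .
\end{equation}

\begin{prop}\label{p:layer}
There is a constant $C$, depending only on $\ell$, such that for all biases, input weights and initial states, and all $0<\eta\le1$,
\[
 \langle1\{|\delta h|\ge\eta\}\rangle\le\frac{C\eps^3}{\eta^3},\qquad
 \langle1\{|\delta\chi(s)|\ge\eta\}\rangle\le\frac{C\eps^3\log(1/\eps)}{\eta^3}.
\]
\end{prop}

\begin{proof}
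Let $\sigma_h^2=\langle|\delta h|^2\rangle$. Let $A_j(t)\in\mathbb R^{4\ell}$ collect the entries of $Wh(t),\dots,Wh(t+\ell-1)$ that enter cell $j$. Then
\[
 \langle\|A\|^2\rangle\le\ell\eps^2,\qquad \langle\|\delta A\|^2\rangle\le\ell\eps^2\sigma_h^2 .
\]
Over one period, $s_j(t+\ell)=Fs_j(t)+U$ with $0\le F\le1$ and $|U|\le\ell$. For fixed $j$ and $t\bmod\ell$, both $F$ and $U$ are $C$-Lipschitz functions of $A_j(t)$, because they are sums of products of $1$-Lipschitz functions bounded by one. Apply Proposition~\ref{p:cell} to each cell and each residue, and use the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{e:phi}
 \langle1\{|\delta\varphi(s)|\ge\eta\}\rangle\le CV\eps^2\sigma_h/\eta^3 .
\end{equation}

First take $\varphi=\tanh$, which is allowed since $\tanh'\le\chi'$. Coordinatewise,
\begin{equation}\label{e:out}
 |\delta h(t)|\le|\delta\tanh s(t)|+\tfrac14|W_{oh}\,\delta h(t-1)| .
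\end{equation}
By \eqref{e:weak}--\eqref{e:out}, $\sigma_h\le C(\eps^2\sigma_h)^{1/3}+\eps\sigma_h/4$, and so $\sigma_h\le C\eps$. The last term of \eqref{e:out} then has mean square at most $C\eps^4$. The first claim follows from \eqref{e:phi} and Chebyshev's inequality.

Next put $R=\ell\eps^{-3}$, and let $\varphi$ be $\chi$ clipped to $[-\chi(R),\chi(R)]$. Then $V\le C\log(1/\eps)$, and \eqref{e:phi} bounds the jumps of $\varphi(s)$ as required. For the remainder, let $\lambda=|\chi-\varphi|$. Since $|s_j|$ grows by at most $\ell$ in a period, $\delta\lambda(s)\le\ell/R=\eps^3$. As $\lambda\ge0$, telescoping gives $\langle|\delta\lambda(s)|\rangle\le2\eps^3$. One period cannot take $s_j$ from above $R$ to below $-R$, or conversely, so $|\delta(\chi-\varphi)(s)|=|\delta\lambda(s)|$. Markov's inequality completes the proof.
\end{proof}

\section{The lower bound of the width}\label{s:lower}

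If $n\eps^3\log(1/\eps)$ is small, Proposition~\ref{p:layer} provides a moment at which every cell is slow. This alone is insufficient, since the output layer can amplify a small oscillation. It will be shown that after such a moment any fast oscillation is exponentially small.

\subsection{A norm that detects oscillation}

For a sequence of vectors $g(0),\dots,g(K)$, let $\nabla g(t)=g(t)-g(t-1)$. Put $D_kg(t)=\binom tk\nabla^kg(t)$ for $0\le k\le t$, and $D_kg(t)=0$ for other $k$. Define
\[
 [g]_p=\sum_{k\ge0}2^{-k}\max_t\|D_kg(t)\|_p,\qquad p\in\{2,\infty\},
\]
where the maximum is over the domain of $g$. Then $[g]_\infty\le[g]_2$ and $[Wg]_2\le\eps[g]_2$. A constant sequence has its usual norm.

\begin{prop}\label{p:norm}
\begin{enumerate}
\item[(i)] $[g\odot g']_p\le[g]_\infty[g']_p$.
\item[(ii)] Let $z(0)=0$ and $z(t+1)=F\odot z(t)+g(t)$ for $0\le t<K$, where the constant vector $F$ has entries in $[0,1]$ and $g$ is defined on $\{0,\dots,K-1\}$. Then $[z]_p\le3K[g]_p$. If $F=0$, then $[z]_p\le3[g]_p$.
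\item[(iii)] Let $K=4mk$ with $k\ge1$. If a scalar sequence $g$ is at least $1$ on one residue class modulo $m$ and at most $-1$ on another, then $[g-g(0)]_2\ge2^k$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The Leibniz rule for differences and $\binom tk\binom kj=\binom tj\binom{t-j}{k-j}$ give
\[
 D_k(g\odot g')(t)=\sum_{j=0}^kD_jg(t)\odot D_{k-j}g'(t-j),\qquad k\le t .
\]
Take maxima and sum with the weights $2^{-k}$.

(ii) With coordinatewise products,
\begin{align*}
 \nabla^kz(t+1)&=F\nabla^kz(t)+\nabla^kg(t), &&0\le k\le t,\\
 \nabla^kz(t+1)&=(F-1)\nabla^{k-1}z(t)+\nabla^{k-1}g(t), &&1\le k\le t+1 .
\end{align*}
Multiply these by $\binom tk$ and $\binom t{k-1}$ and add them. For the polynomials $Z_t=\sum_kD_kz(t)X^k$ and $G_t=\sum_kD_kg(t)X^k$, this gives $Z_{t+1}=(F+(F-1)X)Z_t+(1+X)G_t$. Therefore
\[
 Z_t=(1+X)\sum_{r<t}(F+(F-1)X)^{t-1-r}G_r .
\]
In each coordinate, the coefficients of every power of $F+(F-1)X$ have modulus at most one. With $\gamma_j=\max_r\|D_jg(r)\|_p$, it follows that
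\[
 \|D_kz(t)\|_p\le K\sum_{j=0}^k(\gamma_{k-j}+\gamma_{k-j-1}).
\]
If $F=0$, each monomial $(-X)^j$ occurs for at most one $r$, so the factor $K$ can be omitted. Summation with the weights $2^{-k}$ gives the factor $2\cdot\frac32=3$.

(iii) Choose $t_0<\dots<t_k$ in $[2mk,4mk]$, alternately in the two classes, with gaps at most $m$. All terms of the divided difference on these nodes have the same sign, so
\[
 |g[t_0,\dots,t_k]|\ge\sum_{j=0}^k\frac1{m^kj!(k-j)!}=\frac{2^k}{m^kk!}.
\]
For any further node $r$ between $t_0$ and $t_k$ there is the refinement identity (see \cite{deBoor})
\[
 (t_k-t_0)g[t_0,\dots,t_k]=(r-t_0)g[t_0,\dots,t_{k-1},r]+(t_k-r)g[r,t_1,\dots,t_k].
\]
By induction on $t_k-t_0$, the divided difference is a convex combination of the numbers $\nabla^kg(t)/k!$ with $t_0+k\le t\le t_k$. Thus $|\nabla^kg(t)|\ge(2/m)^k$ for some $t\ge2mk$. Since $\binom tk\ge(2m)^k$, this gives $2^{-k}|D_kg(t)|\ge2^k$.
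\end{proof}

\subsection{The upper bound of the perturbation after one word}

A \emph{family} is any sequence of states $(s_t,h_t)$, $0\le t\le K$. With coordinatewise operations, associate with it
\[
 S=1+|s_0|,\qquad z(t)=\frac{s_t-s_0}{S},\qquad H=[h-h_0]_2,\qquad E=\eps([z]_2+H).
\]
Division by $S$ is what makes the next estimate independent of the size of the memory.

\begin{prop}\label{p:word}
For each $\ell\ge1$ there are $c,C>0$ with the following property. Feed the same word of length $\ell$ to every state of a family with $[z]_\infty\le c$ and $E\le c$, and mark the resulting family by primes. Then, for a constant vector $F\in[0,1]^n$,
\begin{gather*}
 s'_t-s'_0=F\odot(s_t-s_0)+S'\odot e(t),\qquad [e]_2\le CE,\\
 [z']_p\le C([z]_p+E),\qquad H'\le C([z]_2+E).
\end{gather*}
\end{prop}

\begin{proof}
The functions
\[
 \tanh(b+\zeta)-\tanh b,\qquad \frac{\sigma(b+\zeta)}{\sigma(b)}-1,\qquad \tanh(b+(1+|b|)\zeta)-\tanh b
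\]
vanish at $\zeta=0$ and are holomorphic and bounded on $|\zeta|\le1/4$, uniformly in $b\in\mathbb R$. For the second, note that $\sigma(b)/\sigma(b+\zeta)$ is a convex combination of $1$ and $\exp(-\zeta)$. For the other two, the argument of $\tanh$ has imaginary part of modulus at most $1/2$ or real part of modulus at least $1/2$. Let $\Phi$ apply one of these functions in each coordinate, with $b$ depending on the coordinate. Cauchy's estimates and Proposition~\ref{p:norm}(i) give
\begin{equation}\label{e:comp}
 [\Phi(g)]_p\le\sum_{k\ge1}C4^k[g]_\infty^{k-1}[g]_p\le 8C[g]_p\qquad\text{if }[g]_\infty\le1/8 .
\end{equation}

Let $\ell=1$, and let the subscript $0$ denote the gates of the member $t=0$. The arguments of the gates differ from their values for that member by $W(h-h_0)$, whose norm is at most $E$. By \eqref{e:comp} and Proposition~\ref{p:norm}(i),
\[
 f=f_0\odot(1+e_1),\qquad i\odot ci=i_0\odot ci_0+e_2,\qquad o=o_0+e_3,
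\]
where $[e_1]_2,[e_2]_2,[e_3]_2\le CE$. Consequently,
\[
 s'-s'_0=f_0\odot(s-s_0)+f_0\odot s\odot e_1+e_2 .
\]
Since $f_0\odot|s_0|\le|s'_0|+1$, it holds that
\begin{equation}\label{e:scale}
 f_0\odot S\le2S' .
\end{equation}
Also $[s/S]_\infty\le1+[z]_\infty\le2$. Thus $[e]_2\le4[e_1]_2+[e_2]_2$ and $[z']_p\le2[z]_p+[e]_2$. For small $c$, \eqref{e:comp} applies to $z'$ and gives $[\tanh s'-\tanh s'_0]_2\le C[z']_2$. The bound on $H'$ follows from
\[
 h'-h'_0=o\odot(\tanh s'-\tanh s'_0)+e_3\odot\tanh s'_0 .
\]

These bounds imply $E'\le CE$ and $[z']_\infty\le Cc$, so they can be iterated $\ell$ times if $c$ is small enough. The vector $F$ is the product of the vectors $f_0$. By \eqref{e:scale}, each later letter multiplies an earlier normalized error by at most $2$.
\end{proof}

\subsection{The lower bound for languages that are not star-free}

\begin{prop}\label{p:lower}
For every regular language $L$ that is not star-free there is $c_L>0$ such that any LSTM with $n$ cells and $\|W\|\le\eps\le1/2$ that recognizes $L$ satisfies
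\[
 n\ge\frac{c_L\,\eps^{-3}}{\log(1/\eps)\,\log^3(2+n\|W_{hy}\|)} .
\]
\end{prop}

\begin{proof}
Take $u,v,w,m$ from \eqref{e:uvw} and put $\ell=|v|$. All constants below depend only on $L$. Let $(s_t,h_t)$ be the state after $uv^t$, and put
\[
 \eta=C_1\eps\,(n\log(1/\eps))^{1/3},\qquad \nu=n^{1/6},
\]
where $C_1\ge2$ is large. In particular, $\eps\le\eta/\nu^2$. It suffices to prove that $\log(2+n\|W_{hy}\|)\ge c/\eta$, and for this $\eta$ may be assumed smaller than any prescribed constant.

\emph{A slow moment.} Apply Proposition~\ref{p:layer} to the input $vvv\dots$, starting from the state after $u$. Restricting the averages to multiples of $\ell$ costs a factor $\ell$. For large $C_1$, the set of $t$ with $\|\chi(s_{t+1})-\chi(s_t)\|_\infty\ge\eta$ has upper density at most $1/4$. By \eqref{e:weak}, the upper mean of
\[
 \|h_{t+1}-h_t\|^2+\|\min(1,|\chi(s_{t+1})-\chi(s_t)|)\|^2
\]
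is at most $Cn\eps^2\log^{2/3}(1/\eps)\le C\eta^2\nu^2$. By Markov's inequality, there is a time outside that set at which this sum is at most $4C\eta^2\nu^2$. Rename this time $t=0$, which preserves \eqref{e:uvw}. If $|\chi(r')-\chi(r)|\le1$, then $|r'-r|\le3(1+|r|)|\chi(r')-\chi(r)|$. Hence
\begin{equation}\label{e:start}
 \|z(1)\|_\infty\le C\eta,\qquad \|z(1)\|+\|h_1-h_0\|\le C\eta\nu .
\end{equation}

\emph{A smooth window.} Let $\kappa$ be a small constant, $k=\lfloor\kappa/(4m\eta)\rfloor\ge1$ and $K=4mk$. The claim is that for every $K'\le K$ the family $(s_t,h_t)_{t\le K'}$ satisfies
\begin{equation}\label{e:window}
 [z]_\infty\le C_2\kappa,\qquad [z]_2\le C_2\kappa\nu,\qquad H\le C_3\kappa\nu .
\end{equation}
For $K'=0$ the left sides vanish. Suppose that the claim holds for some $K'<K$. If $(C_2+C_3)\kappa\le1$, then $E\le\eps\nu\le\eta$. For small $\kappa$, Proposition~\ref{p:word} applies to the word $v$, and the primed family is $(s_{t+1},h_{t+1})_{t\le K'}$. Thus, for $t\le K'$,
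\begin{align*}
 z(t+1)&=F\odot z(t)+z(1)+(S'/S)\odot e(t),\\
 h_{t+1}-h_0&=(h_1-h_0)+(h'_t-h'_0).
\end{align*}
Here $S'/S\le1+\ell$, $[e]_2\le C\eta$ and $H'\le C(C_2\kappa\nu+\eta)$. Apply Proposition~\ref{p:norm}(ii) to both equations, with $F=0$ in the second. By \eqref{e:start} and $\eta\le K\eta\le\kappa$, the family on $\{0,\dots,K'+1\}$ satisfies
\[
 [z]_\infty\le C\kappa,\qquad [z]_2\le C\kappa\nu,\qquad H\le C(1+C_2)\kappa\nu,
\]
where $C$ does not depend on $C_2$, $C_3$ or $\kappa$. Choosing $C_2=C$, then $C_3=C(1+C_2)$, and then $\kappa$ completes the induction.

\emph{The output.} Let $g(t)$ be the value of $W_{hy}h$ after $uv^tw$, for $t\le K$. By \eqref{e:window}, and by Proposition~\ref{p:word} for the word $w$ if it is nonempty, $[g-g(0)]_2\le C\nu\|W_{hy}\|$. By \eqref{e:uvw} and Proposition~\ref{p:norm}(iii), the same norm is at least $2^k$. Since $k\ge c/\eta$ and $\eta$ is small, $\log(2+n\|W_{hy}\|)\ge c'/\eta$.
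\end{proof}

If $\|W_{hy}\|\le\eps^{-O(1)}$, then either $n\ge\eps^{-3}$ or $\log(2+n\|W_{hy}\|)=O(\log(1/\eps))$. In both cases $n=\Omega(\eps^{-3}/\log^4(1/\eps))$. Even output weights of size $\exp(\eps^{-o(1)})$ leave $n\ge\eps^{-3+o(1)}$.

\section{The networks inside the constraint}\label{s:upper}

\subsection{The upper bound of the width of a counter}

The counter consists of about $\eps^{-3}$ slowly rotating cells and about $\eps^{-1}$ further cells. Together the slow cells drive the others through zero at a speed of order one, so that a sharp crossing occurs at every step of the count.

\begin{prop}\label{p:counter}
There is an absolute constant $C$ such that, for $m\ge2$ and $0<\eps\le1/m$, the binary words whose number of ones is divisible by $m$ are recognized by an LSTM with
\[
 n\le C\eps^{-3},\qquad \|W\|_F\le\eps,\qquad \|W_{hy}\|\le C\eps^{-1/2}.
\]
\end{prop}

\begin{proof}
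Let $P$ be a large multiple of $4$, $\omega=2\pi/P$ and $\alpha=\frac12\tanh1$. Define
\[
 \Psi(r)=\frac14\sum_{l=0}^{P/2-1}\tanh\cos\bigl(\omega(r-l-\tfrac12)\bigr).
\]
This function is odd, $\Psi(r+P/2)=-\Psi(r)$, and
\begin{equation}\label{e:psi}
 \Psi(r+\tfrac12)-\Psi(r-\tfrac12)=\tfrac12\tanh\cos(\omega r).
\end{equation}
Encode $q\in\mathbb Z_P$ by a vector $\phi(q)$ with $P^3+2P$ coordinates. For each $j\in\mathbb Z_P$ it has $P^2$ \emph{ring} coordinates equal to $\cos(\omega(q-j))$, and the two \emph{edge} coordinates $\Psi(q-j+\frac12)$ and $\Psi(q-j)-\alpha/2$. Put $\tau(q)=\tanh\phi(q)$ and $\theta(q)=(\cos\omega q,\sin\omega q)^T$. Let $\mathbf 1_q$ be the $q$th basis vector of $\mathbb R^P$.

\emph{Two decoders.} There are linear maps $\Lambda$ and $\Gamma$ with
\begin{equation}\label{e:dec}
 \Lambda\tau(q)=\theta(q),\quad \|\Lambda\|\le CP^{-3/2},\qquad
 \Gamma\tau(q)=\mathbf 1_q,\quad \|\Gamma\|\le C .
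\end{equation}
Indeed, $P^{-1}\sum_j\tanh\cos(\omega(q-j))\,\theta(j)=\mu\,\theta(q)$, where
\[
 \mu=P^{-1}\sum_j\cos(\omega j)\tanh\cos(\omega j)\ge\alpha .
\]
Averaging over all $P^3$ ring coordinates and dividing by $\mu$ gives $\Lambda$.

To obtain $\Gamma$, subtract the two edge coordinates of $\tau(q)$ that have index $j$. The result is $b_P(q-j)$, where
\[
 b_P(r)=\tanh\Psi(r+\tfrac12)-\tanh(\Psi(r)-\alpha/2).
\]
It remains to show that the circulant matrix $(b_P(q-j))$ has a uniformly bounded inverse. By oddness and \eqref{e:psi}, for $r\in\frac12\mathbb Z$ one has $\Psi(r)\to\alpha r$ as $P\to\infty$, and $\Psi(r)\ge cr$ when $0\le r\le P/4+1/2$. Hence, for fixed integer $r$,
\[
 b_P(r)\to b(r):=\tanh(\alpha(r+\tfrac12))-\tanh(\alpha(r-\tfrac12)),\qquad b_P(r+P/2)\to0 .
\]
Both sequences are bounded in modulus by $C\exp(-c|r|)$ for $|r|\le P/4$. By dominated convergence, the eigenvalues of the circulant are uniformly within $o(1)$ of values of $\hat b(\xi)=\sum_{r\in\mathbb Z}b(r)\cos r\xi$. The Fourier transform of $b$ on the real line is $(2\pi/\alpha)\sin(\xi/2)/\sinh(\pi\xi/(2\alpha))$. For $0<\xi<2\pi$, Poisson summation gives
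\[
 \hat b(\xi)=\frac{2\pi}\alpha\sin\frac\xi2\sum_{l\ge0}(-1)^l
 \Biggl(\frac1{\sinh\frac{\pi(\xi+2\pi l)}{2\alpha}}+\frac1{\sinh\frac{\pi(2\pi-\xi+2\pi l)}{2\alpha}}\Biggr).
\]
This is positive, because the alternating terms strictly decrease in modulus. Since $\hat b(0)=2$, the continuous periodic function $\hat b$ has a positive minimum. This proves \eqref{e:dec} for large $P$.

\emph{The transitions.} For $x\in\{0,1\}$ and a scalar $f$ close to one, put
\[
 a_x(q)=\artanh\bigl(2(\phi(q+x)-f\phi(q))\bigr).
\]
First let $f=1$, so that $a_0=0$. By \eqref{e:psi}, each edge coordinate of $a_1(q)$ is a linear function of $\theta(q)$ of norm one. Each ring coordinate is a linear function of $\theta(q)$ of norm at most $2\omega$, plus $O(\omega^3)$. Therefore $a_1(q)=M\theta(q)+R\,\mathbf 1_q$ with
\[
 \|M\|_F^2\le2P+4\omega^2P^3\le CP,\qquad \|R\|_F^2\le CP^4\omega^6\le C'P^{-2}.
\]
The matrices $V_0=0$ and $V_1=M\Lambda+R\Gamma$ thus satisfy
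\begin{equation}\label{e:V}
 V_x\tau(q)=a_x(q),\qquad \|V_x\|_F\le C/P .
\end{equation}
For $f<1$, add $R_x\Gamma$ to $V_x$, where the columns of $R_x$ are the changes in the vectors $a_x(q)$. As $R_x\to0$ when $f\to1$, \eqref{e:V} holds for some $f<1$. Fix this value.

\emph{The network.} Take two groups of $P^3+2P$ cells, with outputs $h^{(0)}$ and $h^{(1)}$. All forget gates equal $f$ and all input gates equal $1/2$. The output gates of group $x$ equal $2/3$ if the current letter is $x$, and $1/3$ otherwise. Put $\Pi_xh=2h^{(x)}-h^{(1-x)}$. If both groups have memory $\phi(q)$, then $\Pi_xh$ equals $\tau(q)$ when the current letter is $x$, and zero otherwise. In both groups set
\[
 net^{ci}(t)=(V_0\Pi_0+V_1\Pi_1)h(t-1).
\]
Start with memory $\phi(0)$ and with the output that corresponds to the letter $0$. Let $q_t$ be the number of ones up to time $t$, modulo $P$. By \eqref{e:V} and induction, both groups have memory $\phi(q_{t-1})$ at time $t\ge1$. If $Z\mathbf 1_q=\mathbf 1_{q+1}$ is the cyclic shift, then
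\begin{equation}\label{e:clock}
 (\Gamma\Pi_0+Z\Gamma\Pi_1)h(t)=\mathbf 1_{q_t}.
\end{equation}
Every $\pm1$-valued function of $q_t$ is therefore realized with $\|W_{hy}\|\le C\sqrt P$, while $\|W\|_F\le C/P$. It remains to take the least multiple $P$ of $4m$ above $C/\eps$, with $C$ large.
\end{proof}

The same network shows that the first bound of Proposition~\ref{p:layer} has the right dependence on $\eta$. For $1/P\le A\le1$, define $\Psi_A$ with $\tanh(A\cos(\cdot))$ in place of $\tanh\cos(\cdot)$, and add $\lfloor A^{-2}\rfloor$ coordinates $\Psi_A(q-j+\frac12)$ for each $j$. This adds at most $P^3$ coordinates and at most $P$ to $\|M\|_F^2$, so $n\eps^3$ remains bounded. On the constant input $1$, the added coordinates with $|q-j|\le1/(8A)$ are bounded and move by at least $cA$. Hence at least $c'A^{-3}$ outputs change by at least $c'A$ at every step.

\subsection{The recognition of an arbitrary regular language}

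\begin{prop}\label{p:all}
For every regular language $L$ and every $\eps>0$, some LSTM with $\|W\|_F\le\eps$ recognizes $L$.
\end{prop}

\begin{proof}
The cells will be arranged in ordered stages, with no weights from a later stage to an earlier one. Replace each cell of stage $k$ by $M_k$ copies and divide its outgoing weights by $M_k$. This preserves the computation and multiplies the Frobenius norm of the block from stage $k$ to stage $k'$ by $\sqrt{M_{k'}/M_k}$. Rapidly decreasing $M_k$ make the total norm of the blocks between different stages at most $\eps/3$. Thus only the weights within stages need to be small.

\emph{Clock and buffer.} The first stage is the preceding counter, with the letter $1$ built into its biases. For large $P$ its norm is at most $\eps/3$. By \eqref{e:clock}, every function of $t\bmod P$ is linear in its output.

A cell with $f$ near $0$, with $i$ and $o$ near $1$, and with large weights in $net^{ci}$ computes a conjunction of approximately binary signals. Its output is $\pm\tanh1$ to any prescribed accuracy, uniformly in time. For $k=1,\dots,P$, add a stage of such cells that indicates the value of $(t\bmod P,x(t-k+1),\dots,x(t))$. Each cell is the conjunction of the current letter and one indicator from the preceding stage at time $t-1$. Times $t\le0$ are filled, through the initial state, with a blank letter that acts as the identity. Any function of $(t\bmod P,x(t-P),\dots,x(t-1))$ can now be supplied to $net^u(t)$ with any prescribed accuracy.

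\emph{Two banks.} Let an automaton for $L$ have $d$ states. Put $N=P/2$, and let block $b$ consist of the times $bN+1,\dots,(b+1)N$. Let $r_b$ be the state of the automaton at time $bN$, with $r_{-1}=r_0$. The next stage has two banks of $d^2$ cells, indexed by pairs of states. A bank \emph{holds} $r'$ if one cell of the form $(r,r')$ has output above $1-1/(2d)$ and all its other cells have outputs below $-1+1/(2d)$.

During block $b$, one bank holds $r_{b-1}$ while $r_b$ is written into the other. The banks then exchange roles. Cell $(r,r')$ of either bank receives
\[
 net^{ci}=\kappa\Bigl(d-1+\sum_{r''}h_{(r'',r)}-2\cdot1\{\text{block $b-1$ does not take $r$ to $r'$}\}\Bigr).
\]
The sum is over cells of the opposite bank, and the indicator is supplied by the buffer. In the bank being written, this value exceeds $\kappa/3$ for $(r,r')=(r_{b-1},r_b)$ and is below $-\kappa/3$ otherwise. Choose $\kappa>0$ so that the norm $\kappa\sqrt{2d^3}$ of this stage is at most $\eps/3$.

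The clock sets the gates within $\vartheta$ of the following values. Always $o=1$. The holding bank has $i=0$ and $f=1$. The other bank has $i=1$, with $f=0$ at the first step of the block and $f=1$ afterwards. With these exact values, the written cells would have the correct signs and $|s|\ge N\tanh(\kappa/3)$. Choose $P$ so large that
\[
 \tanh\bigl(N\tanh(\kappa/3)-1\bigr)>1-1/(4d),
\]
and initialize the banks to hold $r_0$ with memories $\pm N$. Each cell is erased once in $P$ steps, so $|s|\le2P$ at all times if $\vartheta\le1/2$. During one writing block and the following holding block, the errors in the gates change $s$ by at most $P(2P+1)\vartheta$. For small $\vartheta$, induction on $b$ shows that the banks behave as described for all inputs.

\emph{The output.} At a time $t$ of block $b$, the state of the automaton is determined by $r_{b-1}$, the buffer at time $t-1$, and $x(t)$. The last stage has one conjunction for each triple consisting of a cell of the last buffer stage, a cell of the bank that holds at the corresponding phase, and a letter. Exactly one conjunction is true. Membership in $L$ is therefore read out linearly with the required margin, the constant term being supplied by the clock.
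\end{proof}

\section{Conclusion}\label{s:end}

In this paper, a constraint $\|W\|\le\eps$ with free biases is shown to enforce slow variation under a periodic input to an extent governed by $n\eps^3$. With output weights polynomial in $n$, the least recurrent norm with which a layer of $n$ cells computes parity lies between $cn^{-1/3}/\log^{4/3}n$ and $Cn^{-1/3}$, in the spectral and in the Frobenius norm. A constraint of the kind used in \cite{Turkin} therefore excludes modular counting only if it shrinks with the width, and no fixed radius excludes any regular language at all widths.

The bounds concern one layer and differ by a logarithmic factor. The matching width is obtained for modular counters, whereas the networks for general automata are much wider. The constructions use exact arithmetic, and their stability under noise is not claimed. It remains open whether $\eps^{-3+o(1)}$ cells suffice for every regular language.

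\end{document}
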